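# Sharing Labels Across Adversarial Tasks: Tight Per-Task Bounds for Active Multitask Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Online active multitask learning is meant to save labels by letting each task rely on its peers. Existing mistake bounds for arbitrary data, including those of Yang, Zhao, Zhou, and Gao (2019), do not show such a saving for the individual task. We determine how large it can be.

Suppose that $K$ tasks in $\mathbb R^d$ are predicted in parallel, with $m$ labels per round. We give one algorithm that satisfies the following bound for all integers $r\ge0$ at once. Up to a factor $1+\epsilon$, the expected number of mistakes on every task is at most its own comparator loss, plus $r$ times the largest task loss of a local-global model, plus a remainder. For local offsets of constant norm the remainder is

$$\tilde O\Big(\frac Km+d+\frac{d\,K^{1/(r+1)}}m\Big).$$

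The case $r=0$ is the rate of learning the tasks separately. We prove that the remainder is optimal up to logarithms whenever the coefficient of the peers' loss is below $r+1$. The optimal algorithm takes time exponential in $d$, and we also give two polynomial-time variants.

## Introduction

In online multitask learning, several related tasks each receive an instance in every round. Labels are costly, so an active learner asks for only a few of them. The hope is that a label bought for one task also serves the others.

Yang et al. (2019) study this setting with a confidence weighted learner, in which each task model is a global vector plus a local offset. Their main result bounds the expected mistakes of each task by a comparator's hinge loss plus a remainder. In the supervised case they estimate this remainder as $\tilde O(\sqrt{KT})$ after $T$ rounds. Their label count is expressed through the algorithm's own margins and is not bounded in advance. Moreover, nothing in the bound shows a gain when the tasks are related.

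We keep their parallel protocol, their arbitrary data and their per-task form of guarantee, and we impose a budget of $m$ labels per round. The main obstacle is that a task whose errors could be cured by more labels may look exactly like a task that is merely noisy. Our learner ranks the tasks by their estimated mistakes and queries each at a rate inversely proportional to its rank. It predicts with a local-global model that competes on every subset of tasks at once.

The outcome is a trade-off with jumps at the integers. The table shows it for $K=d$ tasks, one label per round and offsets of norm one.

| Coefficient of the peers' largest loss | Optimal remainder, up to logarithms |
|---|---|
| in $[0,1)$ | $d^2$, as for separate learning |
| in $(1,2)$ | $d^{3/2}$ |
| in $(r,r+1)$ | $d^{1+1/(r+1)}$ |
| of order $\log K$ | $d$ |

Theorem 1 is the upper bound, and it also allows arbitrary outlier tasks. Theorem 2 is the matching lower bound. Theorems 3 and 4 cover parts of the trade-off in polynomial time.

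## Related Work

Label efficient prediction (Cesa-Bianchi, Lugosi, and Stoltz 2005) and worst-case selective sampling (Cesa-Bianchi, Gentile, and Zaniboni 2006) treat a single stream. Sampling each task at rate $m/K$ multiplies the single-task remainder by $K/m$. This is our case $r=0$, which is not new in substance. Murugesan and Carbonell (2017) and Yang et al. (2019) let peers influence the query decision. Sessa et al. (2023) query one task per round in a stochastic kernel model.

For arbitrary data, gains from relatedness are known for the sum of the task losses (Cavallanti, Cesa-Bianchi, and Gentile 2010; Cesa-Bianchi et al. 2022). A bound on the sum allows one task to suffer all of it.

The closest per-task guarantees assume that each task has a fixed distribution. Collaborative PAC learning replaces the sample cost $dK$ by $\tilde O(d+K)$ (Blum et al. 2017). The same holds under noise for the worst task error (Haghtalab, Jordan, and Zhao 2022; Peng 2024; Zhang et al. 2024), and each outlier costs about $d$ further samples (Qiao 2018). Haghtalab et al. let a bandit algorithm choose the task on which an online learner trains. That argument carries over to arbitrary noiseless streams. On noisy streams it charges the comparator's loss on the queried examples, which may add up over all tasks. Theorem 2 shows that the fixed-distribution rate is then unattainable with any constant coefficient. To our knowledge, both sides of the trade-off are new.

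We borrow several tools:

- The global predictor uses specialists (Freund et al. 1997; Blum and Mansour 2007) with a Prod-type update (Cesa-Bianchi, Mansour, and Stoltz 2007).
- Shrinking the set of unsatisfied tasks comes from Blum et al. (2017). Harmonic allocation by rank appears in best-arm identification (Audibert, Bubeck, and Munos 2010).
- The nested sets of the lower bound follow a pattern from online load balancing (Azar, Naor, and Rom 1995).
- The Gaussian predictor adapts the semidefinite embeddings and log-determinant potentials of online matrix prediction (Hazan, Kale, and Shalev-Shwartz 2012; Christiano 2014; Herbster, Pasteris, and Tse 2020).

## Algorithm

We first fix the setting, then build a predictor for sampled labels, and finally give the query rule.

### Problem Setting

The data $(x_t^k,y_t^k)$, for $t\in[T]$ and $k\in[K]$, are arbitrary and fixed in advance, with $\|x_t^k\|\le1$ and $y_t^k\in\{\pm1\}$. In each round the learner sees all $K$ instances, predicts all $K$ labels, and then queries some of them. It has *budget* $m>0$ if, for every $t$, it queries at most $mt$ labels in expectation during the first $t$ rounds.

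Let $M_k$ be the number of mistakes on task $k$, whether queried or not. The learner outputs a score $f\in[-1,1]$ and predicts $+1$ with probability $(1+f)/2$. Its mistake probability is $\hat\ell_t^k=(1-y_t^kf)/2$. We measure comparators on the same scale, by *half* the hinge loss:

$$\ell_t^k(w)=\tfrac12(1-y_t^k\,w\cdot x_t^k)_+,\qquad L^k(w)=\sum_t\ell_t^k(w).$$

The class $\mathcal W(B,\sigma)$ consists of the local-global models $W=(u+v_k)_{k\in[K]}$ with $\|u\|\le B$ and $\|v_k\|\le\sigma$. For $0\le j<K$, let $L_{[j]}(W)$ be the largest of the losses $L^k(u+v_k)$ after the $j$ largest are discarded. We call the discarded tasks outliers.

Throughout, $J=\lfloor\log_2K\rfloor+1$, the function $\mathrm{clip}_z$ truncates to $[-z,z]$, and $C$ denotes an absolute constant.

### Local-Global Prediction

A *predictor with stride* $h\in\mathbb N$ is handed a set of tasks in each round, divided into cells of at most $h$ tasks. The set and the cells are determined by the past. After it predicts, at most one label is queried in each cell, independently across cells, and each member is chosen with probability $1/h$. Let $I(S)$ be the set of pairs $(t,k)$ with $k\in S$ whose labels it receives.

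**Definition 1.** *On a given run, the predictor* matches *an array $(\ell_t^k)$ with constants $(\kappa,a,c)$ if, for every $S\subseteq[K]$,*

$$\sum_{I(S)}\hat\ell_t^k\le\kappa\sum_{I(S)}\ell_t^k+a\Big(1+\frac{|S|}h\Big)+c|S|.\tag{1}$$

We now construct such a predictor. Fix $0<\eta\le1/20$. Let $\mathcal U$ be a $1/T$-net of the ball of radius $B$, with $\ln|\mathcal U|\le D:=d\ln(1+2BT)$.

**Local Memory.** For $u\in\mathcal U$, put $o_u(x)=\mathrm{clip}_{1+\sigma}(u\cdot x)$ and

$$\bar\ell_t^k(u,v)=\tfrac12\big(1-y_t^k(o_u(x_t^k)+v\cdot x_t^k)\big)_+.$$

If $\|v\|\le\sigma$, then

$$\bar\ell_t^k(u,v)\le\min\{\ell_t^k(u+v),\,1+\sigma\}.\tag{2}$$

Indeed, clipping on the correct side leaves the loss at zero, and clipping on the wrong side lowers it.

Each pair $(u,k)$ runs a margin Perceptron with vector $v_{u,k}$, initially zero. On an instance $x$ of task $k$, it computes $s=o_u(x)+v_{u,k}\cdot x$ and proposes the score $f_{u,k}=\mathrm{clip}_1(s/(1-\eta))$. Its loss is $e_{u,k}=(1-yf_{u,k})/2$. If the label is received and $ys<1-\eta$, it adds $2\eta yx$ to $v_{u,k}$.

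**Lemma 1.** *For all $u\in\mathcal U$, $k\in[K]$ and $\|v\|\le\sigma$,*

$$(1-\eta)\sum_{I(\{k\})}e_{u,k}\le\sum_{I(\{k\})}\bar\ell_t^k(u,v)+\frac{\sigma^2}{8\eta}.$$

*Proof.* If a received label causes no update, then $e_{u,k}=0$. Otherwise $2(1-\eta)e_{u,k}\le1-\eta-ys$, and $\|v_{u,k}-v\|^2$ decreases by at least

$$4\eta\,y(v-v_{u,k})\cdot x-4\eta^2\ \ge\ 4\eta(1-2\bar\ell_t^k-ys-\eta)\ \ge\ 8\eta\big((1-\eta)e_{u,k}-\bar\ell_t^k\big).$$

The total decrease is at most $\sigma^2$. □

**Global Memory.** Keep weights $\omega_{u,k}$, initially $1/K$. For $|S|\le h$, let $\Omega_{u,S}=\prod_{k\in S}\omega_{u,k}$, and define

$$\Phi=\frac1{|\mathcal U|}\sum_{u\in\mathcal U}\ \sum_{|S|\le h}\Omega_{u,S}.$$

The score for task $k$ is the average of $f_{u,k}$ over $u$, with weights proportional to $\sum_{S\ni k}\Omega_{u,S}$. When the label of task $k$ is received, multiply every $\omega_{u,k}$ by $1+z_{u,k}$, where

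$$\gamma_{u,k}=\hat\ell_t^k-e_{u,k},\qquad z_{u,k}=\eta\gamma_{u,k}-2\eta^2\gamma_{u,k}^2.$$

The restriction $|S|\le h$ is what allows many labels to arrive in one round.

**Lemma 2.** *The final potential satisfies $\Phi_T\ge1$ and $\mathbb E\,\Phi_T\le e$. For all $u\in\mathcal U$ and $\|v_k\|\le\sigma$, the predictor matches the array $\bar\ell_t^k(u,v_k)$ with*

$$\kappa=\frac{1+4\eta}{(1-4\eta)(1-\eta)},\qquad a=\frac{2(1+D+\ln\Phi_T)}\eta,\qquad c=\frac{2\ln K+\sigma^2}\eta.$$

*Proof.* The empty set contributes $1$ to $\Phi$, and initially $\Phi\le(1+1/K)^K\le e$. Since $|\gamma|\le1$, we have $z^2\le2\eta^2\gamma^2$, and hence $z+z^2\le\eta\gamma$.

Condition on the past, and put $\gamma_{u,k}=z_{u,k}=0$ for tasks not handed to the predictor in this round. Let $X=h^{-1}\sum_{k\in S}z_{u,k}$. Because $|S|\le h$, we have $|X|\le1$ and $X^2\le h^{-1}\sum_{k\in S}z_{u,k}^2$. The expected multiplier of $\Omega_{u,S}$ is therefore

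$$\prod_{\text{cells }P}\Big(1+\frac1h\sum_{k\in P\cap S}z_{u,k}\Big)\le e^X\le1+X+X^2\le1+\frac\eta h\sum_{k\in S}\gamma_{u,k}.$$

The loss is affine in the score, so $\sum_u\sum_{S\ni k}\Omega_{u,S}\gamma_{u,k}=0$ for each $k$. Thus $\Phi$ is a supermartingale.

Next, $\gamma^2\le\hat\ell+e_{u,k}$ gives

$$\ln(1+z)\ge z-z^2\ge\eta\gamma-4\eta^2\gamma^2\ge\eta(1-4\eta)\hat\ell-\eta(1+4\eta)e_{u,k}.$$

For $|S|\le h$, the final weights satisfy $\Omega_{u,S}\le|\mathcal U|\Phi_T$. Taking logarithms yields

$$(1-4\eta)\sum_{I(S)}\hat\ell_t^k\le(1+4\eta)\sum_{I(S)}e_{u,k}+\frac{D+\ln\Phi_T+|S|\ln K}\eta.$$

Split a general $S$ into at most $1+|S|/h$ such sets, add the inequalities, and apply Lemma 1. □

### Active Multitask Learning

**Rank Query.** Let $\tilde M_k$ be an importance-weighted estimate of the mistakes on task $k$. For $b=0,\dots,J-1$, *band* $b$ consists of the ranks in $[2^b,2^{b+1})$. Each band has its own predictor, with stride $h_b=\lceil J2^b/m\rceil$.

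> **Algorithm 1** Active multitask learning with rank queries
>
> **Initialize:** $\tilde M_k=0$ for all $k$, and one predictor for each band.
>
> **For** $t=1,\dots,T$:
> 1. Rank the tasks by decreasing $\tilde M_k$, breaking ties by index.
> 2. Divide each band $b$ into the fewest possible cells of at most $h_b$ tasks.
> 3. Predict each task with the predictor of its band.
> 4. Independently in each cell of band $b$, query at most one task, each with probability $1/h_b$.
> 5. For each queried task $k$ in band $b$, add $h_b\hat\ell_t^k$ to $\tilde M_k$ and give the label to that band's predictor.

The expected number of labels in a round is at most $\sum_b2^b/h_b\le m$. The estimates are unbiased, so their final values satisfy $\mathbb E\tilde M_k=\mathbb EM_k$. We also have

$$\sum_{b:\,2^b\le n}h_b\le H(n):=J\Big(1+\frac{2n}m\Big).$$

Let $N(\lambda)$ be the set of tasks whose final estimate is at least $\lambda$. Estimates never decrease, so

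$$\text{a task that starts a round with }\tilde M_k\ge\lambda\text{ has rank at most }|N(\lambda)|.\tag{3}$$

**Lemma 3.** *Let $\ell$ and $\ell'$ be fixed arrays with entries in $[0,G]$. Suppose that on every run, every band's predictor matches both arrays with constants $(\kappa,a,c)$, where only $a>0$ may be random. Let $L$ be the largest of the sums $\sum_t\ell_t^i$ after the $j$ largest are discarded. For an integer $r\ge0$, put $\rho=K^{1/(r+1)}$. Then, for every task $k$ and every $\eta\in(0,1]$,*

$$\begin{aligned}\mathbb EM_k\le{}&\kappa\sum_t\ell_t'^{\,k}+\kappa r\Big((1+\eta)L+\frac{GH(K)\ln K}\eta\Big)\\&+(r+1)\Big[(c+1)H(K)+2J\Big(1+\frac{\rho+j}m\Big)\mathbb Ea\Big].\end{aligned}$$

*Proof.* Let $\tilde L_i$ and $\tilde L_i'$ be the importance-weighted sums of the two arrays on task $i$. Let $\tilde L$ be the largest $\tilde L_i$ among the non-outliers. We first argue on a fixed run.

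Write $\tilde M_i^{[n]}$ for the part of $\tilde M_i$ collected in bands with $2^b\le n$. Multiplying (1) by $h_b$ and summing over these bands gives

$$\sum_{i\in S}\tilde M_i^{[n]}\le\kappa\sum_{i\in S}\tilde L_i+aH(n)+|S|\big(aJ+cH(K)\big).\tag{4}$$

Put $\Delta=\kappa\tilde L+aH(\rho)+aJ+cH(K)$, and let $S$ be the set of non-outliers with $\tilde M_i^{[n]}>\Delta$. If $S$ is nonempty, (4) gives $|S|H(\rho)<H(n)$, which implies $|S|\rho<n$. Hence

$$\big|\{i:\tilde M_i^{[n]}>\Delta\}\big|\le j+n/\rho.\tag{5}$$

Define $\lambda_s=s(\Delta+H(K))$ and $n_s=|N(\lambda_s)|$, so that $n_0=K$. One round adds at most $H(K)$ to an estimate. By (3), every task $i$ satisfies

$$\tilde M_i<\lambda_s+H(K)+\tilde M_i^{[n_s]}.\tag{6}$$

So each task in $N(\lambda_{s+1})$ has $\tilde M_i^{[n_s]}>\Delta$, and (5) gives $n_{s+1}\le j+n_s/\rho$. It follows that $n_r\le rj+\rho$.

Apply (6) with $s=r$ and $i=k$. Bound its last term by (4), used for the array $\ell'$ and the set $S=\{k\}$. We obtain

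$$\tilde M_k\le\kappa(\tilde L'_k+r\tilde L)+(r+1)\Big[(c+1)H(K)+2aJ\Big(1+\frac{\rho+j}m\Big)\Big].$$

It remains to take expectations. We have $\mathbb E\tilde L_k'=\sum_t\ell_t'^{\,k}$. The increments of $\tilde L_i$ lie in $[0,GH(K)]$ and have conditional means $\ell_t^i$. Let $\theta=\eta/(GH(K))$. Since $e^x\le1+(1+\eta)x$ on $[0,\eta]$, every non-outlier satisfies $\mathbb Ee^{\theta\tilde L_i}\le e^{\theta(1+\eta)L}$. Summing over $i$ and applying Jensen's inequality gives $\mathbb E\tilde L\le(1+\eta)L+(\ln K)/\theta$. □

**Theorem 1.** *Let $B,\sigma\ge0$, $m>0$, $\epsilon\in(0,1]$ and $D=d\ln(1+2BT)$. Run Algorithm 1 with the local-global predictor and $\eta=\epsilon/20$. It has budget $m$. For every data sequence, every $W\in\mathcal W(B,\sigma)$, all integers $r\ge0$ and $0\le j<K$, every task $k$ and every $\|\mu\|\le B+\sigma$,*

$$\begin{aligned}\mathbb EM_k\le{}&(1+\epsilon)\big(L^k(\mu)+r\,L_{[j]}(W)\big)\\&+\frac{C(r+1)J}\epsilon\Big[\Big(1+\frac Km\Big)(\sigma^2+J^2)+D\Big(1+\frac{K^{1/(r+1)}+j}m\Big)\Big].\end{aligned}$$

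*Proof.* Write $\mu=u'+v'$ with $\|u'\|\le B$ and $\|v'\|\le\sigma$. Move $u$ and $u'$ to their nearest points of $\mathcal U$. This changes each cumulative loss by at most $1/2$.

By (2) and Lemma 2, Lemma 3 applies to the arrays $\bar\ell_t^i(u,v_i)$ and $\bar\ell_t^i(u',v')$. Here $G=1+\sigma$, and $a$ is the largest of its values over the bands. Jensen's inequality gives $\mathbb E\max_b\ln\Phi_T^{(b)}\le\ln(eJ)$, so $\mathbb Ea=O((D+J)/\epsilon)$.

The factor $\kappa(1+\eta)$ is convex in $\eta$, equals $1$ at $\eta=0$, and is below $2$ at $\eta=1/20$. It is therefore at most $1+\epsilon$. Collect the other terms using $G\ln K=O(\sigma^2+J^2)$ and $\rho+j\le2K$. □

**Discussion:** The algorithm knows neither $r$ nor $j$, so the bound holds for their best values. Since $2L^k$ is the hinge loss, the choice $r=0$, $\epsilon=1$ has the form of Theorem 3 of Yang et al. (2019), with a prescribed budget and a remainder logarithmic in $T$.

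Theorem 1 also bounds regret, because $2\hat\ell_t^k$ is the hinge loss of the score. With $B=0$, $r=0$ and $\epsilon$ tuned, one label per round gives expected regret $\tilde O((1+\sigma)\sqrt{KT})$. This is the rate they state for full supervision.

The gain from peers appears at $r\ge1$. With $r=J$ and $j=0$, the product of $K$ and $D$ disappears from the remainder.

## Lower Bound

The next result applies to every learner, with any query rule and any running time. It even restricts attention to tasks that have no noise of their own.

**Theorem 2.** *Let $d\ge2$, $1\le\sigma\le\sqrt d\le B$ and $0\le j<K$. Let $q=r+1$ for an integer $r\ge0$, let $0\le\beta<q$, and put $\delta=(q-\beta)/(4q)$. Define*

$$A^*=\frac{K\sigma^2}m+d\Big(1+\frac{K^{1/(r+1)}+j}m\Big),$$

*and let $T\ge A^*$. Suppose that a learner with budget $m$ guarantees*

$$\mathbb EM_k\le\beta L_{[j]}(W)+A$$

*for every data sequence, every $W\in\mathcal W(B,\sigma)$, and every task $k$ on which some $\|\mu\|\le B$ has zero loss. Then*

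$$A\ge\frac{\delta^3}{Cq^2J}\,A^*.$$

*Proof.* We use random sequences drawn independently of the learner, and average the guarantee over them. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis.

A *phase* has $n$ active tasks and $\tau$ rounds, cut into blocks of $\nu$ rounds. The last block may be shorter. In each block, each active task repeatedly sees one of $\mathbf e_1,\dots,\mathbf e_{d-1}$ with one label. These labels are uniform and independent across tasks and blocks. A task that is not active sees $(\mathbf e_d,+1)$, and all our comparators have last coordinate $1$.

Until a task is queried within a block, each of its predictions there is wrong with probability $1/2$. A query can affect at most $\nu-1$ later predictions in that block. So if $Q$ is the expected number of queries in the phase, the average expected number of mistakes per active task is at least

$$\tfrac12\big(\tau-(\nu-1)Q/n\big).\tag{7}$$

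For a single phase starting in round one with $\nu=\lceil n/(2m)\rceil$, this is at least $\tau/4$. The three constructions below each take at most $A^*$ rounds.

*Local offsets.* Use one phase with all $K$ tasks and $g=\min\{\lfloor\sigma^2\rfloor,d-1\}\ge\sigma^2/2$ blocks. Block $s$ uses $\mathbf e_s$. Take $u=\mathbf e_d$, and let $v_k$ list the labels of task $k$. All losses vanish, so

$$A\ge\frac{K\sigma^2}{16m}.\tag{8}$$

*Outliers.* Use one phase with $j+1$ active tasks and $d-1$ blocks, with block $s$ again using $\mathbf e_s$. Each active task is fitted exactly by a vector of norm $\sqrt d$. Taking one of these vectors as $u$, with zero offsets, gives $L_{[j]}(W)=0$. Hence

$$A\ge\frac d8\max\Big\{1,\frac{j+1}{2m}\Big\}.\tag{9}$$

*Nested phases.* Let $\rho=\lfloor K^{1/q}\rfloor$, and index $\rho^q$ of the tasks by strings in $[\rho]^q$. Draw a string $k^*$ uniformly. Let $S_i$ be the set of tasks that share its first $i$ letters, so that $n_i=|S_i|=\rho^{q-i}$. For $i=0,\dots,q-1$, run a phase with active set $S_i$ and

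$$\nu_i=\Big\lceil\frac{\delta n_i}{qm}\Big\rceil,\qquad\tau=\Big\lfloor\frac{\delta\rho(d-1)}{2q^2m}\Big\rfloor.$$

If $\tau<2\nu_0J/\delta^2$, then $\rho(d-1)/m\le6q^2J\delta^{-3}(1+K/m)$, and the theorem already follows from (8) and (9). So assume $\tau\ge2\nu_0J/\delta^2$.

In phase $i$, group the active tasks by their last $q-i-1$ letters. There are $n_{i+1}$ groups, and each contains exactly one member of $S_{i+1}$. Assign a fresh basis vector to every pair of a group and a block. The total number of vectors needed is

$$\sum_in_{i+1}\lceil\tau/\nu_i\rceil\le\frac{2q^2m\tau}{\delta\rho}\le d-1.$$

Everything up to the end of phase $i$ depends on $k^*$ only through its first $i$ letters. Conditionally on that history, $k^*$ is therefore uniform in $S_i$. Applying (7) with $Q\le mq\tau$ to each phase gives

$$\mathbb EM_{k^*}\ge q(1-\delta)\tau/2.$$

On each assigned coordinate of phase $i$, let $u$ equal the label of the group's member in $S_{i+1}$. Use zero offsets. Then $\|u\|\le\sqrt d$ and $L^{k^*}(u)=0$.

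A task in $S_i\setminus S_{i+1}$ has positive loss only in phase $i$. Given $k^*$, that loss is a sum of block lengths multiplied by independent fair bits. It has mean $\tau/2$ and is sub-Gaussian with variance proxy $\tau\nu_0/4$. Thus

$$\mathbb E\max_kL^k(u)\le\tau/2+\sqrt{\tau\nu_0(\ln K)/2}\le(1+\delta)\tau/2.$$

The guarantee now implies

$$A\ge\big(q(1-\delta)-\beta(1+\delta)\big)\frac\tau2\ge q\delta\tau\ge\frac{\delta^2\rho(d-1)}{4qm}.$$

Combining this with (8), (9) and $\rho\ge K^{1/q}/2$ proves the theorem. □

**Discussion:** Fix $\beta\in(r,r+1)$ and choose $\epsilon$ with $(1+\epsilon)r\le\beta$. In the range of Theorem 2, the two theorems identify the optimal remainder as $A^*$, up to logarithms and factors depending on $\beta$. This holds jointly in $d$, $K$, $\sigma$, $j$ and $m$.

In particular, take $d=K=B^2$ and $m=\sigma=1$, and apply Theorem 2 with $r=\lceil\beta\rceil$. A remainder of $K\,\mathrm{polylog}(K)$ then requires $\beta=\Omega(\log K/\log\log K)$.

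## Time Complexity

The predictor of Theorem 1 enumerates a net, so its cost is exponential in $d$. We give two fast replacements that keep the same query rule.

### A Confidence Weighted Predictor

Assume $m\le1$. Each band is then a single cell, so each predictor receives at most one label per round.

The predictor keeps a centered Gaussian on $\mathbb R^{d+K}$ with precision matrix $P$, initially $\mathrm{diag}(B^{-2}I_d,I_K)$. For an instance $x$ of task $k$, let $\mathbf x=(x,0)$, and let $\mathbf t$ be the basis vector of coordinate $d+k$. It predicts the sign of the covariance $\mathbf x^\top P^{-1}\mathbf t$. After a queried mistake with label $y$, it takes two steps:

1. If $\mathbf x^\top P^{-1}\mathbf x>1$, add $\mathbf x\mathbf x^\top$ to $P$.
2. Add $\mathbf t\mathbf t^\top-y(\mathbf x\mathbf t^\top+\mathbf t\mathbf x^\top)$ to $P$.

**Theorem 3.** *Let $m\le1$ and $B\ge1$. With this predictor, Algorithm 1 takes expected time $O((d+K)^2)$ per round. Let $\|u\|,\|\mu\|\le B$, and let $R\ge1$ bound $|u\cdot x|$ and $|\mu\cdot x|$ on all instances. For $W=(u,\dots,u)$, all $r,j,k$ and every $\epsilon\in(0,1]$,*

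$$\mathbb EM_k\le(2+\epsilon)\big(L^k(\mu)+rL_{[j]}(W)\big)+\frac{C(r+1)JR^2}{\epsilon m}(d+K)\big(K^{1/(r+1)}+j\big)\ln(2BKT).$$

*Proof.* Write $\alpha=\mathbf x^\top P^{-1}\mathbf x$, $\zeta=\mathbf t^\top P^{-1}\mathbf t$ and $\phi=\mathbf x^\top P^{-1}\mathbf t$. When step 1 is executed, it more than doubles $\det P$, and it divides $\alpha$ and $\phi$ by $1+\alpha$. So before step 2 we have $\alpha\le1$ and $y\phi\le0$.

By the matrix determinant lemma, step 2 multiplies $\det P$ by

$$(1-y\phi)^2+(1-\alpha)\zeta\ge1.$$

The added matrix equals $(\mathbf t-y\mathbf x)(\mathbf t-y\mathbf x)^\top-\mathbf x\mathbf x^\top$. The new $P$ therefore has at most one nonpositive eigenvalue. Its determinant is positive, so it is positive definite.

A positive definite matrix has determinant at most the product of the determinants of its diagonal blocks. Hence the number of executions of step 1 is at most

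$$\Gamma=d\log_2(1+B^2T)+K\log_2(1+T).$$

Let $E$ be the set of this predictor's queried mistakes on tasks in $S$, and let $\eta=\epsilon/4$. Evaluating the final quadratic form at $(u,\eta\mathbf 1_S)$ gives

$$2\eta\sum_Ey\,u\cdot x\le1+R^2\Gamma+\eta^2(|S|+|E|).$$

Since $y\,u\cdot x\ge1-2\ell_t^k(u)$, the predictor matches the array $\ell_t^k(u)$ with $\kappa=2/(1-\eta/2)$, $a=(1+R^2\Gamma)/\eta$ and $c=1$. The same holds for $\mu$. Apply Lemma 3 with $G=R$, noting that $\kappa(1+\eta)\le2+\epsilon$.

A prediction costs $O(d)$. Updating $P^{-1}$ costs $O((d+K)^2)$ by the Woodbury identity, and the expected number of updates per round is at most one. □

**Remark:** For $K\le d$ and constant $R$, this matches the remainder of Theorem 1 with $\sigma=0$ for every $r$, up to logarithms. The price is a factor two on the losses.

### A Linear-Time Predictor

For unrestricted margins and offsets, we can reach the end of the trade-off where the coefficient is $O(\log K)$.

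First let $m\le1$. Put $\lambda_0=0$ and $\lambda_i=(1+1/J)^i$ for $i\ge1$. A task is at *level* $i$ if it starts the round with $\tilde M_k\in[\lambda_i,\lambda_{i+1})$. In Algorithm 1, give every pair of a level and a band its own multitask Perceptron (Cavallanti et al. 2010). This Perceptron predicts the sign of $(\hat u+\hat v_k)\cdot x$, and after a queried mistake it adds $yx$ to both $\hat u$ and $\hat v_k$.

For $m>1$, split the tasks evenly into $\min\{K,\lfloor m\rfloor\}$ groups, and run each group with budget one.

**Theorem 4.** *This algorithm has budget $m$ and takes time $O(Kd+K\log K)$ per round. For all $B,\sigma\ge0$, every $W\in\mathcal W(B,\sigma)$ and every task $k$,*

$$\mathbb EM_k\le CJ\,L_{[0]}(W)+CJ^2\Big[\Big(1+\frac Km\Big)(1+\sigma^2)+\Big(1+\frac1m\Big)B^2\Big].$$

*Proof.* For $m>1$, the groups have at most $1+2K/m$ tasks, so it suffices to treat $m\le1$. Write $L=L_{[0]}(W)$ and $n_i=|N(\lambda_i)|$.

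A Perceptron at level $i$ sees only tasks in $N(\lambda_i)$. By (3), it is used only if its band has $2^b\le n_i$. Its feature vectors have squared norm at most $2$, and the relevant part of $W$ has squared norm at most $V=B^2+n_i\sigma^2$. Let $M'$ be its number of queried mistakes, and let $L'$ be the loss of $W$ on its queried examples. The Perceptron argument gives

$$M'-2L'\le\sqrt{2VM'}\le M'/2+V,$$

so $M'\le4L'+2V$.

Multiply by $h_b$ and sum over the bands. The strides in use sum to at most $\min\{n_iH(1),H(K)\}$. The importance-weighted loss of $W$ at level $i$ has expectation at most $L\,\mathbb En_i$. So the total added to the estimates at level $i$ has expectation at most $Y\,\mathbb En_i$, where

$$Y=4L+2B^2H(1)+(2\sigma^2+1)H(K).$$

Let $i_0$ be the first index with $\lambda_{i_0}\ge5JY$. Then $\lambda_{i_0}\le10JY$. For $i\ge i_0$, each task in $N(\lambda_{i+1})$ collects at least $\lambda_i/J-H(K)\ge4Y$ at level $i$. Thus $\mathbb En_{i+1}\le\mathbb En_i/4$, and $\mathbb En_{i_0+J+s}\le4^{-s}$ for $s\ge0$. Since $\lambda_{i_0+J+s}\le e\,2^s\lambda_{i_0}$,

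$$\mathbb E\tilde M_k\le\lambda_{i_0+J}+\sum_{s\ge0}4^{-s}\lambda_{i_0+J+s+1}\le5e\lambda_{i_0}\le50eJY.\qquad\square$$

**Discussion:** For $B^2=d$ and $1\le\sigma\le B$, inequalities (8) and (9) show that this remainder is optimal up to logarithms. By the discussion of Theorem 2, the coefficient $O(\log K)$ cannot in general be lowered by more than a factor $O(\log\log K)$ while keeping such a remainder.

## Conclusion

We determined, up to logarithms, how much an individual task can gain from its peers' labels on arbitrary data. Each additional unit of the peers' loss allowed in the bound lowers the factor multiplying $d/m$, from $K$ to $K^{1/2}$, then $K^{1/3}$, and so on. A single query rule attains all of these rates.

Our results are theoretical. They hold in expectation for sequences fixed in advance. It remains open whether the sharp coefficients of Theorem 1 can be attained in polynomial time for unrestricted margins and offsets.
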